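\documentclass{article}
\usepackage[margin=25truemm]{geometry}
\usepackage{mathptmx,amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\allowdisplaybreaks

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\tO}{\tilde{O}}
\DeclareMathOperator{\Cov}{Cov}

\title{A Short Proof of the Edgeworth Expansion for the Kernel Density Estimator
with Global Plug-In, with a Correction for Pilot Bias}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This study gives a short proof of the Edgeworth expansion, with remainder $o\{(nh_0)^{-1}\}$, for a kernel density estimator whose bandwidth is a global plug-in estimate of the optimal bandwidth $h_0$. Such an expansion is the main theorem of \cite{IN22}, who assume $L_p>8L-1/2$, where $L$ and $L_p$ are the orders of the kernel and of the pilot kernel. We keep the effect of bandwidth selection as a single product and average one small block of observations out of it. The argument works for every $L_p>2L+1/2$ and gives a polynomially smaller remainder. It also shows that the original statement needs a correction. Its formula is valid as it stands when $L_p>4L^2+L$. For smaller $L_p$ it is false wherever the $L$-th derivative of the density is non-zero, because it omits the bias of the pilot estimator. We supply the missing term.
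\end{abstract}

\section{Introduction}

Inference based on the kernel density estimator (KDE) usually starts from a normal approximation, and Edgeworth expansions measure how accurate that approximation is. For a non-random bandwidth, the expansion is due to \cite{Hall91}. In applications, however, the bandwidth is computed from the sample, often by inserting a pilot estimate into the formula for the optimal bandwidth $h_0$.

The effect of this step has been examined in two papers. For kernel order $L=2$ and pilot kernel order $L_p=6$, \cite{HK01} found that a global plug-in rule leaves the term of order $(nh_0)^{-1/2}$ unchanged. \citet[Theorem 3.1]{IN22}, hereafter IN, continued the expansion to order $(nh_0)^{-1}$ for general $L$ and identified terms caused by the plug-in rule. Their argument, the only one we know of, adapts that of \cite{NR00}. It applies the Hoeffding decomposition to the pilot estimator, splits the resulting perturbation into five statistics, and bounds the characteristic function with a block of observations whose length varies with the frequency. It is supported by twenty-three lemmas.

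We make three contributions. First, we give a proof in four steps, supported by three elementary lemmas. It uses no Hoeffding decomposition and only one block. The only results quoted are the inequalities of Rosenthal, Burkholder and Esseen; even the expansion for a non-random bandwidth is not assumed. Second, the proof gives more than was claimed. The condition $L_p>8L-1/2$ is relaxed to $L_p>2L+1/2$, the kernels need not have compact support, and the remainder gains almost a factor $h_0^{1/2}$. Third, we correct the statement. Our expansion contains an explicit pilot term, which is negligible for $L_p>4L^2+L$. For $8L\le L_p\le 4L^2+L$ it is in general not negligible, so that in this range the formula of IN is false without it.

The proof rests on a comparison of two rates. The perturbation caused by the plug-in rule has size $n^{-1/2}$, and $m$ observations contribute only $m^{1/2}/n$ to it. If $m$ is slightly larger than $1/h_0$, this contribution is $o\{(nh_0)^{-1}\}$ and can be discarded. The same $m$ observations, which now enter only the linear part, are enough to smooth the distribution of the whole statistic.

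The devices themselves come from the literature on $U$-statistics. Discarding the part of a remainder that involves a block of observations goes back to \cite{CW77} and \cite{CJ78}; \cite{BG22} use a related step. Expanding in the nonlinear part and factoring out the unused observations is the method of \cite{Bickel74}, \cite{CJV80} and \cite{BGZ86}. For $U$-statistics whose kernel varies with $n$, see also \cite{CFJM24}. What we add is the observation that, for this estimator, the block can be removed from the perturbation altogether, after which crude bounds suffice.

Section \ref{S:review} sets out the estimator and the statement of IN. Section \ref{S:main} states our results, and Section \ref{S:discussion} discusses them. The proofs are in Appendix \ref{S:proofs} and the lemmas in Appendix \ref{S:lemmas}.

\section{Review of the Estimator and Its Expansion}\label{S:review}

\subsection{The Estimator}

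\begin{assumption}\label{A:sample}
$X_1,\dots,X_n$ are independent with common density $f$, and $x$ is a fixed point with $f(x)>0$.
\end{assumption}

The KDE with bandwidth $a>0$ is $\hat f_a(x)=(na)^{-1}\sum_{i=1}^nK\{(X_i-x)/a\}$. A kernel has order $L$ if its integral is one, its moments of orders $1,\dots,L-1$ vanish, and its $L$-th moment converges absolutely and is non-zero. The order of an even kernel is even.

\begin{assumption}\label{A:K}
$K$ is even, twice continuously differentiable and of order $L\ge2$. The functions $K(u)$, $uK'(u)$ and $u^2K''(u)$ are bounded and integrable, and $\int u^{2L}|K(u)|du<\infty$.
\end{assumption}

\subsection{Plug-In Method}

Put $R(K)=\int K^2$, $C_L=\int u^LK(u)du/L!$ and $I_j=\int (f^{(j)})^2$. The asymptotic mean integrated squared error is minimised by
\[
h_0=\left(\frac{R(K)}{2LC_L^2I_L\,n}\right)^{1/(2L+1)}.
\]
The plug-in rule replaces $I_L$ by the estimator of \cite{HM87}:
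\[
\hat I_L=\binom n2^{-1}\sum_{i<j}b^{-2L-1}H^{(2L)}\left(\frac{X_i-X_j}{b}\right),
\qquad \hat h=h_0\,(\hat I_L/I_L)^{-1/(2L+1)}.
\]
When $\hat I_L\le0$, any positive value of $\hat h$ may be used; the choice does not affect our results.

\begin{assumption}\label{A:H}
$H$ is even and of order $L_p>2L+1/2$, and $H,H',\dots,H^{(2L)}$ are continuous, bounded and integrable. The pilot bandwidth is $b=c_bn^{-2/(4L+2L_p+1)}$ for a constant $c_b>0$.
\end{assumption}

\begin{assumption}\label{A:f}
$f,f',\dots,f^{(2L+L_p)}$ are continuous and bounded on $\R$.
\end{assumption}

The compactly supported kernels of IN (their Assumptions 3, 8, 11 and 15) satisfy Assumptions \ref{A:K} and \ref{A:H}. So do the Gaussian-based kernels in their simulations.

\subsection{Review of Previous Studies}

Let $J(u)=K(u)+uK'(u)$, and let $K_i$ and $J_i$ be the values of $K$ and $J$ at $(X_i-x)/h_0$. In the notation of IN,
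\begin{gather*}
\mu_{j0}=h_0^{-1}\E(K_1-\E K_1)^j,\qquad
\xi_{11}=h_0^{-1}\Cov(K_1,J_1),\qquad
\rho_{11}=h_0^{-1}\Cov\{K_1,f^{(2L)}(X_1)\},\\
C_{PI}=\frac{2}{(2L+1)I_L},\qquad
C_{\Gamma,l}(x)=-\frac{f^{(L+l)}(x)}{(L+l-1)!}\int u^{L+l}K(u)du .
\end{gather*}
The statistic of interest is
\[
S_{PI}(x)=(n\hat h/\mu_{20})^{1/2}\{\hat f_{\hat h}(x)-\E\hat f_{h_0}(x)\}.
\]
With $\Phi$ and $\phi$ the standard normal distribution function and density, define
\[
\tilde F_{PI}(z)=\Phi(z)+\phi(z)\left[(nh_0)^{-1/2}p_1(z)+(nh_0)^{-1}p_2(z)
+\sum_{l=0}^{L-1}h_0^{L+l+1}p_{3,l}(z)+(h_0/n)^{1/2}p_4(z)\right],
\]
where
\begin{align*}
p_1(z)&=-\tfrac16\mu_{20}^{-3/2}\mu_{30}(z^2-1),\\
p_2(z)&=-\tfrac1{24}\mu_{20}^{-2}\mu_{40}(z^3-3z)-\tfrac1{72}\mu_{20}^{-3}\mu_{30}^2(z^5-10z^3+15z),\\
p_{3,l}(z)&=-C_{PI}C_{\Gamma,l}(x)\rho_{11}\mu_{20}^{-1}z,\\
p_4(z)&=-C_{PI}\rho_{11}\xi_{11}\mu_{20}^{-3/2}(z^2-1)+\tfrac12C_{PI}\rho_{11}\mu_{20}^{-1/2}z^2.
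\end{align*}
The polynomials $p_1$ and $p_2$ are those of \cite{Hall91}. Theorem 3.1 of IN asserts that, for $L_p>8L-1/2$,
\begin{equation}\label{E:IN}
\sup_{z\in\R}\bigl|\PP(S_{PI}(x)\le z)-\tilde F_{PI}(z)\bigr|=o\{(nh_0)^{-1}+h_0^{2L}\}.
\end{equation}
The two rates on the right are proportional. Two hypotheses of IN require interpretation.

\begin{remark}[Smoothness]
IN state Assumption \ref{A:f} for a neighbourhood of $x$, but they use it on the whole line: their Appendix A.1 expands $f^{(2L)}$ around every observation and integrates by parts over $\R$. Under a purely local condition, $I_L$, $h_0$ and $\rho_{11}$ need not be defined. We therefore state it globally.
\end{remark}

\begin{remark}[Cram\'er Condition]
Assumption 10 of IN reads $\sup_t|\int e^{\ii tK(u)}f(x-uh)du|<1$. This cannot hold for small $h$, since the integral is $1/h$ at $t=0$. We read it as the condition in \citet[Lemma 4.1]{Hall91}, to which IN refer: for each $\tau_0>0$ there is $c>0$ such that $\sup_{|\tau|\ge\tau_0}|\E e^{\ii\tau K_1}|\le1-ch_0$ for large $n$. Given our other assumptions, this is equivalent to $f(x)>0$. Lemma \ref{L:cramer} proves one implication. For the other, if $f(x)=0$ then $1-|\E e^{\ii\tau K_1}|\le|\tau|\E|K_1|=o(h_0)$.
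\end{remark}

\section{Main Results}\label{S:main}

\subsection{Edgeworth Expansion up to the Order of $O\{(nh_0)^{-1}\}$}

Define
\[
Y_i=\frac{K_i-\E K_i}{(nh_0\mu_{20})^{1/2}},\qquad
V_i=\frac{J_i-\E J_i}{(nh_0\mu_{20})^{1/2}}-\frac{Y_i}{2},\qquad
k(y,y')=\frac{C_{PI}}2\left\{b^{-2L-1}H^{(2L)}\left(\frac{y-y'}b\right)-I_L\right\},
\]
write $k_{ij}=k(X_i,X_j)$, and introduce the non-random quantities
\[
M=\frac{n\E J_1}{(nh_0\mu_{20})^{1/2}},\quad
\lambda=n\E[V_1Y_1]=\frac{\xi_{11}}{\mu_{20}}-\frac12,\quad
\beta=\E k_{12},\quad
\omega=\E[k_{12}Y_1Y_2],\quad
\psi=\E[k_{12}V_1Y_2].
\]
Thus $\beta=\frac12C_{PI}(\E\hat I_L-I_L)$ is the scaled bias of the pilot estimator. The pilot term is
\[
q_n(z)=-\beta(M+\lambda z)-2\psi z-\omega\{M(z^2-1)+\lambda(z^3-3z)\}.
\]

\begin{theorem}[Expansion with Global Plug-In Bandwidth]\label{T:main}
Under Assumptions \ref{A:sample}--\ref{A:f}, for every $\varepsilon>0$,
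\[
\sup_{z\in\R}\bigl|\PP(S_{PI}(x)\le z)-\tilde F_{PI}(z)-\phi(z)q_n(z)\bigr|
=O\{n^{\varepsilon}h_0^{1/2}(nh_0)^{-1}\}.
\]
In particular, the left-hand side is $o\{(nh_0)^{-1}+h_0^{2L}\}$.
\end{theorem}

\noindent The proof is given in Appendix \ref{S:proofmain}.

\subsection{When the Pilot Term Can Be Dropped}

By Theorem \ref{T:main}, the assertion \eqref{E:IN} is true exactly when $\sup_z|\phi(z)q_n(z)|=o\{(nh_0)^{-1}\}$. To make this explicit, let
\[
\beta_0=(-1)^{L_p/2}\,\frac{C_{PI}\,I_{L+L_p/2}}{2\,L_p!}\int u^{L_p}H(u)du,
\qquad
M_0=\frac{C_{\Gamma,0}(x)}{\{2LC_L^2I_Lf(x)\}^{1/2}}.
\]

\begin{corollary}[Range of Validity of \eqref{E:IN}]\label{C:range}
Under Assumptions \ref{A:sample}--\ref{A:f},
\begin{equation}\label{E:bias}
\sup_{z\in\R}\bigl|\PP(S_{PI}(x)\le z)-\tilde F_{PI}(z)+\beta_0M_0b^{L_p}\phi(z)\bigr|=o\{b^{L_p}+(nh_0)^{-1}\}.
\end{equation}
Consequently:
\begin{enumerate}
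\item[(i)] If $L_p>4L^2+L$, then \eqref{E:IN} holds.
\item[(ii)] If $L_p\le4L^2+L$ and $f^{(L)}(x)\ne0$, then the left-hand side of \eqref{E:IN} has exact order $b^{L_p}$, and \eqref{E:IN} fails.
\end{enumerate}
\end{corollary}

\noindent The proof is given in Appendix \ref{S:proofcor}.

\subsection{Special Case}

For $L=2$, IN allow $L_p\ge16$, whereas Corollary \ref{C:range}(i) requires $L_p\ge20$. Take $f=\phi$, $x=0$ and smooth, even, compactly supported kernels. The error in \eqref{E:IN} then has exact order $n^{-32/41}$ if $L_p=16$, and $n^{-4/5}$ if $L_p=18$. Neither is $o(n^{-4/5})$.

\begin{remark}
The discrepancy arises in Appendix A.1 of IN. The bias of order $b^{L_p}$, which is known from \cite{HM87}, appears in their formula for $\E\hat I_L$ but is missing from the expansion of $\hat I_L$ that follows it. Since $(nh_0)^{1/2}h_0^L$ is constant, a relative error of order $b^{L_p}$ in the bandwidth moves $S_{PI}(x)$ by the same order when $f^{(L)}(x)\neq0$.
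\end{remark}

\section{Discussion and Conclusions}\label{S:discussion}

We have proved the Edgeworth expansion for the KDE with global plug-in bandwidth throughout the range considered by IN and beyond it, and we have determined when their formula needs an additional term.

Their main qualitative finding survives the correction. Indeed, $b^{L_p}=o(h_0^{L+1})$ whenever $2LL_p>(L+1)(4L+1)$, and in particular for $L_p\ge8L$. In that range the pilot term is of smaller order than the plug-in terms of order $h_0^{L+1}$ which they identified. Theorem \ref{T:main} also yields their second-order equivalence (Theorem 2.4 of IN), because all terms after the one containing $p_1$ are $O(n^{-1/2})$. On the other hand, for $L=2$ and $L_p=6$, as in their simulations, the pilot term has order $n^{-4/7}$ wherever $f''(x)\neq0$. It then dominates the plug-in terms of order $n^{-3/5}$.

We have not treated Studentisation or the case $L_p\le2L$, for which IN give formal expansions.

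\appendix

\section{Proofs of Results}\label{S:proofs}

In both appendices Assumptions \ref{A:sample}--\ref{A:f} are in force, $n$ is large, and
\[
h=h_0,\qquad \ell=\log n,\qquad \delta=n^{-1}h^{-1/2}=n^{-1/2}(nh)^{-1/2}.
\]
We write $\|\cdot\|_p$ for the $L^p$ norm, where $p\ge2$ is fixed but arbitrary. Positive constants $c,C$ may depend on $p$, but not on $n$ or on the Fourier variable $t$. The symbol $\tO(a_n)$ means $O(a_n\ell^C)$. The operator $\E_m$ integrates out $X_1,\dots,X_m$; that is, it is conditional expectation given $X_{m+1},\dots,X_n$.

Recall that $nh^{2L+1}$ is constant. Because $f$ is bounded and continuous, and $K$ and $J$ are bounded and integrable, a change of variables gives $\mu_{20}\to R(K)f(x)>0$, shows that $\mu_{j0}$, $\xi_{11}$ and $\rho_{11}$ are bounded, and yields
\begin{equation}\label{E:sizes}
|Y_1|+|V_1|\le C(nh)^{-1/2},\qquad \E|Y_1|^j+\E|V_1|^j=O\{h(nh)^{-j/2}\}\quad(j\ge1).
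\end{equation}
Together with Lemma \ref{L:integrals}(b) and (d), this shows that
\begin{equation}\label{E:coeff}
M,\lambda=O(1),\qquad \beta,\omega,\psi=O(n^{-1/2}).
\end{equation}
We quote three classical inequalities.
\begin{itemize}
\item \cite{Rosenthal70}: for independent centred $\zeta_i$,
$\E|\sum\zeta_i|^p\le C\{(\sum\E\zeta_i^2)^{p/2}+\sum\E|\zeta_i|^p\}$.
\item \cite{Burkholder73}, combined with Minkowski's inequality: for martingale differences $d_i$,
$\|\sum d_i\|_p^2\le C\sum\|d_i\|_p^2$.
\item Esseen's inequality \citep[Chapter V]{Petrov75}: let $F$ be a distribution function, and let $G$ be differentiable and of bounded variation, with $G(-\infty)=0$ and $G(\infty)=1$. If $\chi$ and $\tilde\chi$ are their Fourier--Stieltjes transforms, then for every $T>0$,
\[
\sup|F-G|\le C\int_{-T}^T\frac{|\chi(t)-\tilde\chi(t)|}{|t|}dt+\frac{C\sup|G'|}{T}.
\]
\end{itemize}

\subsection{Proof of Theorem \ref{T:main}}\label{S:proofmain}

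\begin{proof}
Put $m=\lceil\ell^2/h\rceil$ and
\begin{equation}\label{E:defs}
S=\sum_{i=1}^nY_i,\qquad
U=\binom n2^{-1}\sum_{i<j}k_{ij},\qquad
D=M+\sum_{i=1}^nV_i,\qquad
\Delta=(\E_mU)(\E_mD).
\end{equation}
Since $UD-\Delta=(U-\E_mU)D+(\E_mU)(D-\E_mD)$, Lemma \ref{L:moments} and the Cauchy--Schwarz inequality give
\begin{equation}\label{E:Delta}
\|\Delta\|_p=O(n^{-1/2}),\qquad \|UD-\Delta\|_p=O(m^{1/2}/n)=O(\ell\delta).
\end{equation}

\medskip\noindent\textbf{Step 1: Replacing $S_{PI}(x)$ by $S+\Delta$.}
Let
\begin{equation}\label{E:Z}
Z(a)=(na/\mu_{20})^{1/2}\{\hat f_a(x)-\E\hat f_h(x)\},\qquad
W(v)=Z\bigl(h\{1+(2L+1)v\}^{-1/(2L+1)}\bigr).
\end{equation}
Then $W(0)=S$ and $W'(0)=-hZ'(h)=D$. Put $\eta=\delta^{1/2}$. By the chain rule and Lemma \ref{L:moments}, $\|W''(v)\|_p\le C$ for $|v|\le\eta$.

Since $\hat I_L/I_L=1+(2L+1)U$, we have $S_{PI}(x)=W(U)$ on the event $|U|\le\eta$. On this event, Taylor's formula gives
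\[
|S_{PI}(x)-S-\Delta|\le R_n:=\eta\int_{-\eta}^{\eta}|W''(v)|dv+|UD-\Delta|.
\]
Minkowski's inequality and \eqref{E:Delta} show that $\|R_n\|_p=O(\ell\delta)$. By Markov's inequality with $p$ large,
\[
\PP\bigl(|S_{PI}(x)-S-\Delta|>n^\varepsilon\delta\bigr)
\le\PP(|U|>\eta)+\PP(R_n>n^\varepsilon\delta)
\le Ch^{p/4}+C(\ell n^{-\varepsilon})^p=O(n^{-1}).
\]
The derivative of $\tilde F_{PI}+\phi q_n$ is bounded uniformly in $n$, so shifting its argument by $\pm n^\varepsilon\delta$ changes it by $O(n^\varepsilon\delta)$. It therefore suffices to prove
\begin{equation}\label{E:goal}
\sup_z|\PP(S+\Delta\le z)-\tilde F_{PI}(z)-\phi(z)q_n(z)|=\tO(\delta).
\end{equation}
From now on, $s=\ii t$, $\gamma=\gamma(t)=\E e^{sY_1}$ and $\chi(t)=\E e^{s(S+\Delta)}$.

\medskip\noindent\textbf{Step 2: $|\chi(t)|=O(n^{-1})$ uniformly in $|t|\ge\ell$.}
Suppose first that $|t|\ge(nh)^{1/2}$. As $\Delta$ does not involve $X_1,\dots,X_m$, Lemma \ref{L:cramer} gives
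\[
|\chi(t)|\le|\gamma|^m\le e^{-chm}\le e^{-c\ell^2}.
\]

Suppose next that $\ell\le|t|\le(nh)^{1/2}$. The variable $\Delta$ is a sum of at most $n^3$ terms, each bounded by $n$ and each involving at most three observations. Multiplying out $\Delta^j$ and integrating, in each term, over the observations it does not involve, we get $|\E[e^{sS}\Delta^j]|\le n^{4j}|\gamma|^{n-3j}$. Now expand $e^{s\Delta}$ to the fixed order $\nu=4L+2$. By Lemma \ref{L:cramer} and \eqref{E:Delta},
\[
|\chi(t)|\le\sum_{j<\nu}|t|^jn^{4j}|\gamma|^{n-3j}+|t|^\nu\E|\Delta|^\nu
\le n^Ce^{-c\ell^2}+Ch^{\nu/2}=O(n^{-1}).
\]

\medskip\noindent\textbf{Step 3: Expanding $\chi(t)$ for $|t|\le\ell$.}
By \eqref{E:Delta},
\begin{equation}\label{E:first}
\chi(t)=\gamma^n+s\,\E[e^{sS}UD]+|t|\,\tO(\delta).
\end{equation}
Let $\kappa_j=n\E Y_1^j=\mu_{j0}\mu_{20}^{-j/2}(nh)^{1-j/2}$. We have $\gamma=1+O(t^2/n)$ and $(nh)^{-3/2}=O(n^{-1})$, so \eqref{E:sizes} gives
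\[
n\log\gamma=n(\gamma-1)+O(t^4/n)=-\frac{t^2}2+\frac{\kappa_3s^3}6+\frac{\kappa_4s^4}{24}+|t|\,\tO(n^{-1}).
\]
Exponentiating,
\begin{equation}\label{E:linear}
\gamma^n=e^{-t^2/2}P(s)+|t|\,\tO(n^{-1}),\qquad
P(s)=1+\frac{\kappa_3s^3}6+\frac{\kappa_4s^4}{24}+\frac{\kappa_3^2s^6}{72}.
\end{equation}

For the second term of \eqref{E:first}, put $w_i=e^{sY_i}/\gamma$. The $w_i$ are independent with mean one, so symmetry gives the exact identity
\begin{equation}\label{E:identity}
\gamma^{-n}\E[e^{sS}UD]=\E[k_{12}w_1w_2]\,\{M+(n-2)\E[V_1w_1]\}+2\E[k_{12}V_1w_1w_2].
\end{equation}
We evaluate its three expectations. Write $w_i=1+sY_i+r_i$; then $\E|r_i|=\tO(n^{-1})$. By \eqref{E:sizes},
\[
(n-2)\E[V_1w_1]=\lambda s+\tO\{(nh)^{-1/2}\},\qquad \E|V_1(w_1-1)|=\tO(n^{-1}).
\]
Let $\bar k(y)=\E k(y,X_2)$. Lemma \ref{L:integrals}(d) gives $\sup|\bar k|=O(1)$ and $\sup|k|=O(n^{1/2})$, while $\E|Y_1|+\E|V_1|=O(n^{-1/2})$. Hence, uniformly in $X_1$,
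\[
g_1:=\E[k_{12}w_2\mid X_1]=\bar k(X_1)+s\,\E[k_{12}Y_2\mid X_1]+\tO(n^{-1/2}),\qquad g_1=\tO(1).
\]
Put $A=C_{PI}\rho_{11}\mu_{20}^{-1/2}(h/n)^{1/2}$. Lemma \ref{L:integrals}(b) and (d), with $h^{L+1}(nh)^{-1/2}=O(n^{-1})$, give
\[
\E[\bar k(X_1)Y_1]=A/2+O(n^{-1}),\qquad \E[\bar k(X_1)V_1]=-A/4+O(n^{-1}).
\]
Therefore
\begin{align*}
\E[k_{12}w_1w_2]&=\E[\bar k(X_2)w_2]+\E[g_1(sY_1+r_1)]=\beta+As+\omega s^2+\tO(n^{-1}),\\
\E[k_{12}V_1w_1w_2]&=\E[g_1V_1]+\E[g_1V_1(w_1-1)]=-A/4+\psi s+\tO(n^{-1}).
\end{align*}
In view of \eqref{E:coeff}, the right-hand side of \eqref{E:identity} equals $Q(s)+\tO(\delta)$, where
\[
Q(s)=(\beta+As+\omega s^2)(M+\lambda s)-A/2+2\psi s=\tO(n^{-1/2}).
\]
By \eqref{E:linear}, $\gamma^n=e^{-t^2/2}+\tO\{(nh)^{-1/2}\}$, so $\E[e^{sS}UD]=e^{-t^2/2}Q(s)+\tO(\delta)$. Thus \eqref{E:first} becomes
\begin{equation}\label{E:low}
\chi(t)=\tilde\chi(t)+|t|\,\tO(\delta),\qquad \tilde\chi(t):=e^{-t^2/2}\{P(s)+sQ(s)\}.
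\end{equation}

\medskip\noindent\textbf{Step 4: Inversion.}
The function $s^{j+1}e^{-t^2/2}$ is the Fourier--Stieltjes transform of $-\phi\,\mathrm{He}_j$, where $\mathrm{He}_j$ is the $j$-th Hermite polynomial ($1$, $z$, $z^2-1,\dots$). Hence $\tilde\chi$ is the transform of
\[
G(z)=\Phi(z)+\phi(z)\Bigl[(nh)^{-1/2}p_1(z)+(nh)^{-1}p_2(z)-AMz-A\{\lambda(z^2-1)-\tfrac12\}+q_n(z)\Bigr].
\]
Substituting $\lambda=\xi_{11}/\mu_{20}-1/2$ gives $-A\{\lambda(z^2-1)-\frac12\}=(h/n)^{1/2}p_4(z)$. By Lemma \ref{L:integrals}(b),
\[
-AMz=-C_{PI}\rho_{11}\mu_{20}^{-1}(\E J_1)z=\sum_{l=0}^{L-1}h^{L+l+1}p_{3,l}(z)+O(n^{-1})z.
\]
So $\sup|G-\tilde F_{PI}-\phi q_n|=O(n^{-1})$.

Finally, apply Esseen's inequality with $T=n$, noting that $\sup|G'|=O(1)$. The range $|t|\le\ell$ contributes $\tO(\delta)$ by \eqref{E:low}. On $\ell\le|t|\le n$, both $\chi$ (by Step 2) and $\tilde\chi$ are $O(n^{-1})$, so this range contributes $O(\ell/n)$. This proves \eqref{E:goal}.
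\end{proof}

\subsection{Proof of Corollary \ref{C:range}}\label{S:proofcor}

\begin{proof}
Lemma \ref{L:integrals} gives $M\to M_0$ and $\beta/b^{L_p}\to\beta_0\ne0$. Integration by parts gives $\int KJ=R(K)/2$, whence $\lambda\to0$. Since $nb^{L_p+2L+1/2}$ is constant and $hb^{-1/2}\to0$, \eqref{E:sizes} gives
\[
|\omega|+|\psi|\le Cb^{-2L-1}h/n=O(b^{L_p}hb^{-1/2})=o(b^{L_p}).
\]
Thus $\sup_z\phi(z)|q_n(z)+\beta_0M_0b^{L_p}|=o(b^{L_p})$, and \eqref{E:bias} follows from Theorem \ref{T:main}.

The sequence $nh\,b^{L_p}$ is a positive constant times a power of $n$. The exponent is negative if and only if $2L_p/(4L+2L_p+1)>2L/(2L+1)$, that is, $L_p>4L^2+L$. This gives (i). Otherwise $(nh)^{-1}=O(b^{L_p})$, and (ii) follows because $M_0\ne0$ when $f^{(L)}(x)\ne0$.
\end{proof}

\section{Lemmas}\label{S:lemmas}

The first lemma collects standard bias calculations; compare \cite{HM87} and IN.

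\begin{lemma}\label{L:integrals}
\begin{enumerate}
\item[(a)] For $j=0,1,2$, $a^j\partial_a^j\{\E\hat f_a(x)-f(x)\}=O(a^L)$ as $a\downarrow0$.
\item[(b)] $\E J_1=\sum_{l=0}^{L-1}C_{\Gamma,l}(x)h^{L+l+1}+O(n^{-1})$ and $\Cov\{J_1,f^{(2L)}(X_1)\}=O(h^{L+1})$.
\item[(c)] For $1\le j\le L+L_p/2$, we have $0<I_j<\infty$ and $\E f^{(2j)}(X_1)=(-1)^jI_j$.
\item[(d)] $\sup|k|=O(b^{-2L-1})=O(n^{1/2})$, $\beta/b^{L_p}\to\beta_0$, and $\bar k(y)=\E k(y,X_2)$ satisfies
\[
\sup_y\bigl|\bar k(y)-\tfrac12C_{PI}\{f^{(2L)}(y)-I_L\}\bigr|=O(b^{L_p})=O(n^{-1/2}).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a), (b). Let $g$ be integrable and bounded, with $N$ bounded continuous derivatives, $L\le N\le2L$. The function $B(a)=\int K(u)g(x+au)du$ has $N$ bounded derivatives, and $B^{(j)}(0)=g^{(j)}(x)\int u^jK(u)du$ vanishes for $0<j<L$. With $g=f$, Taylor's formula gives (a). For $a>0$, differentiating $B(a)=a^{-1}\int K\{(y-x)/a\}g(y)dy$ gives
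\[
\int J\left(\frac{y-x}a\right)g(y)dy=-a^2B'(a)=-\sum_{j=L}^{N-1}\frac{B^{(j)}(0)}{(j-1)!}a^{j+1}+O(a^{N+1}).
\]
The choices $(g,N)=(f,2L)$ and $(g,N)=(ff^{(2L)},L)$ give (b).

(c). Let $f_\sigma$ be the convolution of $f$ with the $N(0,\sigma^2)$ density. As $\sigma\downarrow0$, $f_\sigma\to f$ in $L^1$, and its derivatives up to order $2j$ converge boundedly and pointwise. Integrating by parts,
\[
\int(f_\sigma^{(j)})^2=(-1)^j\int f_\sigma f_\sigma^{(2j)}\longrightarrow(-1)^j\int ff^{(2j)}.
\]
The limit is at least $I_j$ by Fatou's lemma, and at most $I_j$ because convolution with a density contracts $L^2$. Also $I_j>0$, since a density is not a polynomial.

(d). As $L_p$ is even, $L_p\ge2L+2$. This gives $b^{-2L-1}=O(n^{1/2})$ and $b^{L_p}=O(n^{-1/2})$. Integrating by parts $2L$ times,
\[
\bar k(y)=\tfrac12C_{PI}\left\{\int H(u)f^{(2L)}(y-bu)du-I_L\right\}.
\]
By Taylor's formula, $b^{-L_p}\{\int H(u)f^{(2L)}(y-bu)du-f^{(2L)}(y)\}$ is bounded uniformly in $y$ and $b$, and converges pointwise to $f^{(2L+L_p)}(y)\int u^{L_p}H(u)du/L_p!$. This proves the bound on $\bar k$. Integrating against $f$ and using (c), with $L$ even, gives the limit of $\beta/b^{L_p}$.
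\end{proof}

\begin{lemma}\label{L:moments}
Let $U$, $D$ and $Z$ be as in \eqref{E:defs} and \eqref{E:Z}. Uniformly over integers $m$ with $h^{-1}\le m\le n$,
\[
\|U-\E_mU\|_p\le Cm^{1/2}/n,\qquad \|D-\E_mD\|_p\le C(m/n)^{1/2}.
\]
Moreover, $\|U\|_p\le Cn^{-1/2}$, $\|D\|_p\le C$, and $\|aZ'(a)\|_p+\|a^2Z''(a)\|_p\le C$ for $h/2\le a\le2h$.
\end{lemma}

\begin{proof}
We have $U-\E_mU=\sum_{i\le m}d_i$, where the $d_i=\E_{i-1}U-\E_iU$, read in decreasing order of $i$, are martingale differences. The terms of $U$ that do not contain $X_i$ cancel in $d_i$. Burkholder's inequality, applied conditionally on $X_i$ to the independent centred variables $k_{ij}-\bar k(X_i)$, and Lemma \ref{L:integrals}(d) therefore give
\[
\|d_i\|_p\le2\binom n2^{-1}\Bigl\|\sum_{j\ne i}k_{ij}\Bigr\|_p
\le Cn^{-2}\bigl(n\sup|\bar k|+n^{1/2}\sup|k|\bigr)\le C/n.
\]
A second application gives the bound on $U-\E_mU$.

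Next let $\theta$ be a fixed bounded integrable function and $\theta_i=\theta\{(X_i-x)/a\}$, with $h/2\le a\le2h$. Then $\E\theta_i^2+\E|\theta_i|^p\le Ch$. Since $mh\ge1$, Rosenthal's inequality gives
\begin{equation}\label{E:ros}
\Bigl\|\sum_{i\le m}(\theta_i-\E\theta_i)\Bigr\|_p\le C(mh)^{1/2}.
\end{equation}
The choice $\theta=J-K/2$, $a=h$ gives the bound on $D-\E_mD$. The bounds on $\|U\|_p$ and $\|D\|_p$ follow by taking $m=n$, since $\E U=\beta=O(n^{-1/2})$ and $\E D=M=O(1)$.

Finally, for $j=0,1,2$ we have $a^j\partial_a^j\hat f_a(x)=(na)^{-1}\sum_{i\le n}\theta_i$, with $\theta$ equal to $K$, $-J$ and $2K+4uK'+u^2K''$, respectively. By \eqref{E:ros} and Lemma \ref{L:integrals}(a),
\[
\bigl\|a^j\partial_a^j\{\hat f_a(x)-\E\hat f_h(x)\}\bigr\|_p\le C\{(nh)^{-1/2}+h^L\}\le C(nh)^{-1/2}.
\]
The product rule gives the bounds on $Z'$ and $Z''$.
\end{proof}

The last lemma is a version, for smooth kernels, of Lemma 4.1 of \cite{Hall91}.

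\begin{lemma}\label{L:cramer}
For all $t\in\R$, $|\E e^{\ii tY_1}|\le\exp\{-c\min(t^2/n,h)\}$.
\end{lemma}

\begin{proof}
Since $K$ is not constant, there is a non-degenerate compact interval on which $K'$ does not vanish. On this interval, $(X_1-x)/h$ has density $hf(x+hu)\ge hf(x)/2$. By a change of variables, the law of $K_1$ therefore dominates $c_1h$ times the uniform law on a fixed interval, for some $c_1>0$. If that interval has length $2d$, then
\[
|\E e^{\ii\tau K_1}|\le1-c_1h+c_1h\left|\frac{\sin(d\tau)}{d\tau}\right|\le1-ch\min(\tau^2,1).
\]
Put $\tau=t(nh\mu_{20})^{-1/2}$ and recall that $\mu_{20}\to R(K)f(x)>0$.
\end{proof}

\end{document}
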